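# The Exponential Cost of Weight Sharing in Mamba

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Erichson proved that a single-layer Mamba is not a universal approximator when its sampling intervals are frozen at one value, and that blocks or a channel-specific bias restore universality. We determine how far these results extend to trained, input-dependent intervals. For every sequence length $L\ge4$, approximating Lipschitz functions to accuracy $\epsilon$ forces the width, the state size, or some weight of a single-layer Mamba to be at least $\exp(c\epsilon^{-1/8})$. An S4D model needs only polynomial size. Exponential size suffices for Mamba, and polynomial size suffices when $L=3$. To bring the size down to a polynomial, $\epsilon^{-(L-3)}$ blocks are necessary and sufficient, up to logarithmic factors. With $h$ blocks and trainable but input-independent intervals, the logarithm of the optimal size is $\Theta\big(\log(1/\epsilon)+\sqrt{\epsilon^{-(L-3)}/h}\big)$. Finally, a real model with both blocks and bias still needs exponential size if its state size is at most $(L-5)/2$.

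## 1 Introduction

An S4D layer [3] gives each channel its own input and output matrices. The S6 unit of Mamba [2] computes these matrices from the input and shares them across channels. Yu and Erichson [1] argued that this sharing leaves Mamba with a small "effective width". They proved that single-layer S4D models are universal approximators and single-layer S6 models are not. They also proposed the $\mathrm{B_2S_6}$ unit, which combines a block structure [4] with a channel-specific bias, and showed that either ingredient restores universality.

Their negative result assumes that all channels use one fixed sampling interval. Every channel then sees the same scalar summary of the input, so information is lost. A trained Mamba has a different, input-dependent interval in each channel, and this argument no longer applies. Their positive results, meanwhile, do not say how many blocks or states are needed. We therefore ask:

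> *What does weight sharing cost when all parameters are trained, and how much of each remedy removes that cost?*

We measure the size of a model by the largest of its width, state size, and parameter magnitudes. The answer has three parts.

- **Size.** Mamba can reach any accuracy $\epsilon$, but it needs size exponential in a power of $1/\epsilon$ once $L\ge4$ (Theorems 1 and 2).
- **Blocks.** Polynomial size takes $\epsilon^{-(L-3)}$ blocks, up to logarithmic factors (Corollary 1).
- **Bias.** The bias gives polynomial size with $L-1$ states. With at most $(L-5)/2$ real states it does not, however many blocks are added (Theorems 3 and 4).

**Contributions.**

1. We prove an exponential separation between S4D and the fully selective S6 unit at a fixed sequence length. The proof shows that a Mamba layer is close to a solution of a linear partial differential equation whose order is polylogarithmic in the size of the layer.
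2. We match the exponent in the number of blocks by a construction. For input-independent intervals, we determine the entire trade-off between blocks and the logarithm of the size, up to constant factors.
3. We show that real $\mathrm{B_2S_6}$ models need a state size linear in $L$ to be efficient.

Appendix A discusses earlier work and the origins of our tools.

## 2 The recurrent units and their size

We use the single-layer architecture of [1]. A univariate sequence $u=(u_1,\dots,u_L)$ is mapped to
$$\tilde G(u)=\mathbf N\,\sigma\big(\Gamma(\mathbf Mu_1,\dots,\mathbf Mu_L)_L+\boldsymbol\theta\big),\tag{1}$$
where $\mathbf M=(\mu_i)\in\mathbb R^{d\times1}$, $\mathbf N=(\nu_i)\in\mathbb R^{1\times d}$, and $\sigma$ acts entrywise. We assume that $\sigma$ is Lipschitz and that $\sigma-\mathrm{ReLU}$ is bounded, as for ReLU, GELU, and SiLU. The lower bounds use only Lipschitz continuity.

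The $\mathrm{B_2S_6}$ unit $\Gamma$ splits the $d$ channels into blocks of equal size. Fix a block, and let $\mathbf u_k$ be its part of $\mathbf Mu_k$. Starting from $\mathbf x_0^{(i)}=0\in\mathbb R^n$, channel $i$ computes
$$
\begin{aligned}
\mathbf x_k^{(i)}&=e^{\Delta_k^{(i)}\mathbf A}\mathbf x_{k-1}^{(i)}+\mathbf A^{-1}\big(e^{\Delta_k^{(i)}\mathbf A}-\mathbf I\big)\big(\mathbf B\mathbf u_k+\mathbf B^{(i)}_{\rm bias}\big)\mathbf u_k^{(i)},\\
\mathbf y_k^{(i)}&=\mathbf u_k^\top\mathbf C\,\mathbf x_k^{(i)},\qquad \Delta_k^{(i)}=\mathrm{softplus}(\mathbf w^\top\mathbf u_k+b^{(i)}).
\end{aligned}
$$
Each block has its own $\mathbf B$, $\mathbf C$, and $\mathbf w$. The matrix $\mathbf A=-\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ is shared, with $\lambda_l>0$. Parameters are real unless stated otherwise.

An **$h$-block Mamba** is a model with at most $h$ blocks and $\mathbf B_{\rm bias}=0$. The case $h=1$ is S6. An S4D unit instead has an input-independent input vector, output vector, and interval for each channel.

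The **size** of a model is the maximum of $2$, $d$, $n$, and the absolute values of all parameter entries. As in [1], we fix $u_L=1$. Put $N=L-1$ and $\Omega=[1/2,1]^N$, and let $\mathcal G$ be the set of $1$-Lipschitz functions $G:\Omega\to[-1,1]$. On $[0,1]^N$, our lower bounds hold unchanged and our upper bounds hold with $\epsilon^2$ in place of $\epsilon$ (Appendix C.3).

Let $W_h(\epsilon)$ be the infimum of all $W$ such that every $G\in\mathcal G$ is uniformly within $\epsilon$ of an $h$-block Mamba of size at most $W$. Define $W^0_h(\epsilon)$ in the same way, with $\mathbf w=0$ in every block and the $b^{(i)}$ still free. Throughout, $0<\epsilon\le1/2$. Positive constants $c,C$ depend only on $L$ and $\sigma$ and may change from line to line.

Unrolling the recurrence without bias shows that the last output of channel $i$ is $\mu_iF(u,b^{(i)})$, where
$$F(u,b)=\sum_{k=1}^Lu_k^2\big(K(T_k)-K(T_{k+1})\big),\qquad T_k=\sum_{j=k}^L\mathrm{softplus}(wu_j+b),\tag{2}$$
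$$K(T)=\sum_{l=1}^n\kappa_l\,\frac{1-e^{-\lambda_lT}}{\lambda_l}.\tag{3}$$
Here $T_{L+1}=0$, $w=\mathbf w^\top\mathbf M$, and $\kappa_l=(\mathbf M^\top\mathbf C)_l(\mathbf B\mathbf M)_l$, with $\mathbf M$ restricted to the block. A bias adds a second sum of the same form, with $u_k$ in place of $u_k^2$ and $\kappa_l'=(\mathbf M^\top\mathbf C)_l(\mathbf B^{(i)}_{\rm bias})_l$ in place of $\kappa_l$.

## 3 A single-layer Mamba must be exponentially large

Our first result allows input-dependent intervals and holds even for the mean-square error.

**Theorem 1.** *Let $L\ge4$. For every $h\ge1$ and $W\ge2$, there is a $G\in\mathcal G$ such that every $h$-block Mamba $\tilde G$ of size at most $W$ satisfies*
$$\|G-\tilde G\|_{L^2(\Omega)}\ge c\,\big(h\,(\log W)^{4(L-2)}\big)^{-1/(L-3)}.$$
*In particular,*
$$W_1(\epsilon)\ge\exp\Big(c\,\epsilon^{-\frac{L-3}{4(L-2)}}\Big)\ge\exp\big(c\,\epsilon^{-1/8}\big).$$

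The number of blocks enters this bound polynomially, while the width enters only through its logarithm. This makes the notion of effective width quantitative. It also agrees with an experiment in [1], where widening an S6 model barely helped even though its intervals were trained.

The proof has three steps. First, to accuracy $W^{-2}$, we may replace $F$ in the model by a rational function of $(u,b)$ of degree $O(\log^4W)$. Second, counting coefficients produces a single linear differential operator that annihilates $\varphi(F(\cdot,b))$ for all $\varphi$ and all $b$. It therefore annihilates a sum of any number of channels. Third, a random pattern of small bumps is far from the solutions of every such equation.

## 4 Blocks and precision obey a sharp trade-off

When $\mathbf w=0$, formula (2) is affine in the variables $v_j=u_{L-j}^2$, $1\le j\le N$. With $\Delta=\mathrm{softplus}(b)$,
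$$F=K(\Delta)+\gamma(\Delta)\cdot v,\qquad\gamma_j(\Delta)=K((j+1)\Delta)-K(j\Delta).\tag{4}$$
A block thus offers its channels a *curve* of directions $\gamma(\Delta)$. Weights of magnitude $W$ let this curve oscillate about $\log W$ times on each of about $\log W$ time scales. The next theorem shows that this count is exact up to constants.

**Theorem 2.** *Let $L\ge3$ and $h\ge1$. Then*
$$c\Big(\log\frac1\epsilon+\sqrt{\frac{\epsilon^{-(L-3)}}h}\Big)\le\log W_h^0(\epsilon)\le C\Big(\log\frac1\epsilon+\sqrt{\frac{\epsilon^{-(L-3)}}h}\Big).$$
*The upper bound is attained with $d,n\le\epsilon^{-C}$.*

Since $W_h\le W_h^0$, Theorem 2 limits any improvement of Theorem 1. The exponential cost cannot be strengthened to impossibility, so the non-universality theorem of [1] does not extend literally to trainable intervals. The condition $L\ge4$ cannot be relaxed to $L\ge3$. The exponent of $h$ is also optimal, as the two theorems together show.

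**Corollary 1.** *Let $L\ge4$. If $h\ge\epsilon^{-(L-3)}$, then $W_h(\epsilon)\le\epsilon^{-C}$. Conversely, if $W_h(\epsilon)\le\epsilon^{-a}$, then*
$$h\ge c\,\epsilon^{-(L-3)}\big(a\log(1/\epsilon)\big)^{-4(L-2)}.$$

With the frozen intervals of [1], each block offers one direction, and Maiorov's theorem (Lemma 3) forces $h\ge c\epsilon^{-(L-2)}$ at any size. Training the intervals therefore saves a factor of $1/\epsilon$ in the number of blocks. At polynomial size, making them input-dependent saves at most a further polylogarithmic factor.

## 5 The bias removes the cost only if the state is large

The $\mathrm{B_2S_6}$ models trained in [1] use blocks, a bias, and complex parameters. Corollary 1 treats the blocks. Each of the other two ingredients also removes the exponential cost on its own.

**Theorem 3.** *Let $L\ge3$. Every $G\in\mathcal G$ is uniformly within $\epsilon$ of a model of size at most $\epsilon^{-C}$ in each of the following classes:*

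1. *real S4D models with $n=L-1$;*
2. *real $\mathrm{B_2S_6}$ models with one block, a bias, and $n=L-1$;*
3. *S6 models with complex $\mathbf B$ and complex diagonal $\mathbf A$, where $\operatorname{Re}\lambda_l>0$ and the real part of $\mathbf y$ is used.*

Part 1 and Theorem 1 give the separation between S4D and Mamba. Part 2 uses a state about as long as the sequence, which is necessary up to a factor of about two.

**Theorem 4.** *Let $L\ge2n+5$ and $W\ge2$. For each of the following classes, there is a $G\in\mathcal G$ such that every model with state size $n$ and size at most $W$ satisfies*
$$\|G-\tilde G\|_{L^2(\Omega)}\ge c\,(\log W)^{-\frac{4(L-2)}{L-2n-4}}.$$

1. *Real $\mathrm{B_2S_6}$ models with a bias and any number of blocks.*
2. *Real models without bias, with any number of blocks, in which every channel has its own $\mathbf A$ and $\mathbf w$.*

For example, with $n=16$ the exponential cost applies from $L=37$ onward. In the ablation of [1], real $\mathrm{B_2S_6}$ models perform poorly for every number of blocks tested. Theorem 4 is consistent with this, although a worst-case bound does not predict accuracy on a particular task.

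## 6 Conclusion

With trained sampling intervals, weight sharing turns a polynomial approximation cost into an exponential one. We determined how many blocks remove this cost, up to logarithms, and how many states the bias needs, up to a constant factor.

One gap remains. For input-dependent intervals, our bounds place the power of $1/\epsilon$ in $\log W_1(\epsilon)$ between $\frac{L-3}{4(L-2)}$ and $\frac{L-3}2$. We proved that the larger value is correct only when $\mathbf w=0$. Our constants depend on $L$, and the lower bounds concern architecture (1). They do not cover deeper models or channel mixing between $\Gamma$ and $\sigma$.

## References

[1] A. Yu and N. B. Erichson. Block-biased Mamba for long-range sequence processing. arXiv:2505.09022, 2025.

[2] A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

[3] A. Gu, K. Goel, A. Gupta, and C. Ré. On the parameterization and initialization of diagonal state space models. NeurIPS, 2022.

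[4] T. Dao and A. Gu. Transformers are SSMs. ICML, 2024.

[5] Y. Ran-Milo et al. Provable benefits of complex parameterizations for structured state space models. NeurIPS, 2024.

[6] N. Muca Cirone et al. Theoretical foundations of deep selective state-space models. arXiv:2402.19047, 2024.

[7] N. Huang et al. Understanding input selectivity in Mamba. arXiv:2506.11891, 2025.

[8] M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

[9] V. Ya. Lin and A. Pinkus. Fundamentality of ridge functions. J. Approx. Theory 75, 1993.

[10] V. E. Maiorov. On best approximation by ridge functions. J. Approx. Theory 99, 1999.

[11] P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

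[12] B. F. Logan and L. A. Shepp. Optimal reconstruction of a function from its projections. Duke Math. J. 42, 1975.

[13] J.-G. Attali. Analytic regularity and approximation limits of coefficient-constrained shallow networks. arXiv:2601.04914, 2026.

[14] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. Math. Z. 8, 1920.

[15] K. Filom, K. P. Kording, and R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.

[16] D. Yarotsky. Structure of universal formulas. arXiv:2311.03910, 2023.

[17] D. J. Newman. Rational approximation to $|x|$. Michigan Math. J. 11, 1964.

[18] A. Gopal and L. N. Trefethen. Solving Laplace problems with corner singularities via rational functions. SIAM J. Numer. Anal. 57, 2019.

[19] M. Telgarsky. Neural networks and rational functions. ICML, 2017.

[20] R. J. Duffin and A. C. Schaeffer. A class of nonharmonic Fourier series. Trans. Amer. Math. Soc. 72, 1952.

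[21] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain.* AMS, 1935.

## Appendix A. Related works

**Expressiveness of state space models.** The closest results are Theorems 1 and 4 of [1], which concern density with frozen intervals. Ran-Milo et al. [5] show that a real time-invariant system can need a dimension or weights exponential in the *time horizon* to match an impulse response. Our notion of size follows theirs. Our bounds grow with the *accuracy* at a fixed horizon, where real S4D is efficient, and they allow selectivity. Other work describes the closure of selective models [6], their ability to represent wavelets [7], and their limits in state tracking [8].

**Ridge functions.** Lin and Pinkus [9] characterized the sets of directions whose ridge functions are dense. Maiorov [10] found the optimal rate for a given number of directions, and we use the version in [11]. Projecting onto polynomials and choosing a hard sign pattern is Maiorov's strategy. The fact that this projection preserves ridge functions goes back to [12]. These results do not give Theorem 1, because a selective channel is not a ridge function and the number of channels may be exponential. Attali [13] studies coefficient constraints for analytic and Gevrey activations, whereas our outer functions need no smoothness.

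**Differential equations and rational approximation.** Eliminating arbitrary functions from a superposition by counting derivatives goes back to Hilbert's thirteenth problem and Ostrowski [14]. Related constraints for neural networks appear in [15, 16]. Lemma 2 is a quantitative version that treats a continuum of inner functions at once. Lemma 1 is a variant of the root-exponential rational approximations of [17, 18], a tool applied to networks in [19]. Lemma 4 uses the classical perturbation argument for nonharmonic Fourier series [20].

## Appendix B. Proofs of the lower bounds

Let $\mathcal P_t$ be the space of polynomials of total degree at most $t$ in $N$ variables, and let $\Pi_t$ be the $L^2$-orthogonal projection onto it. On a fixed cube or ball, Jackson's theorem gives $\|G-\Pi_tG\|_{L^2}\le C/t$ for every $1$-Lipschitz $G$.

### B.1 Two lemmas

**Lemma 1.** *For $X\ge2$, there is a set $\mathcal R$ of at most $\exp(C\log^3X)$ real rational functions, of degree at most $C\log^2X$ and without poles in $[-X,X]$, with the following property. Let $f$ be holomorphic on $\operatorname{Re}\zeta>0$ and real on the positive axis, with $|f(\zeta)|\le|\zeta|$ for $|\arg\zeta|\le\pi/4$. Put $f_+(x)=f(x)$ for $x>0$ and $f_+(x)=0$ otherwise. Then $f_+$ is within $3/X$ of a member of $\mathcal R$ on $[-X,X]$.*

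*Proof.* Integrate around the triangle with vertices $0$ and $2X(1\pm\mathrm i)$. For $\zeta$ on this contour and $x\in[-X,X]$, we have $|\zeta-x|\ge|\zeta|/3$. Cauchy's formula gives
$$f_+(x)=\frac1{2\pi\mathrm i}\oint\frac{f(\zeta)}{\zeta-x}\,d\zeta.$$
The integrand is bounded by $3$, so the vertex $0$ causes no difficulty, and the part with $|\zeta|\le1/X$ contributes at most $1/X$.

Cut the rest into $O(\log X)$ segments, each containing a point $\zeta_s$ such that $|\zeta-\zeta_s|\le|\zeta_s|/6$ on the segment. Expand $(\zeta-x)^{-1}=\sum_{j\ge0}(\zeta_s-\zeta)^j(\zeta_s-x)^{-j-1}$. The segment then contributes
$$\sum_{j\ge0}a_{s,j}\Big(\frac{\zeta_s}{3(\zeta_s-x)}\Big)^{j+1},\qquad|a_{s,j}|\le2^{-j}X,$$
and the quantity in parentheses has modulus at most $1$.

Truncating at $j\le C\log X$ costs at most $1/X$ in total and leaves $J=O(\log^2X)$ terms. Rounding the real and imaginary parts of each coefficient to a multiple of $1/(2JX)$ costs another $1/X$. Finally, take the real part. The points $\zeta_s$ do not depend on $f$, so at most $\exp(C\log^3X)$ functions arise. ∎

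**Lemma 2.** *Let $q,h,D\ge1$ be integers with $N\ge q+2$. Let $\mathcal F$ be a set of at most $e^D$ quotients $P/S$ of real polynomials of degree at most $D$ in $(u,z)\in\mathbb R^N\times\mathbb R^q$. Call a finite sum*
$$H(u)=\sum_i\varphi_i\big(F_i(u,z_i)\big),\qquad F_i\in\mathcal F,$$
*admissible if the $\varphi_i$ are continuous, at most $h$ distinct members of $\mathcal F$ occur, and no denominator $S_i(\cdot,z_i)$ vanishes on $\Omega$. Then there is a $G\in\mathcal G$ such that every admissible $H$ satisfies*
$$\|G-H\|_{L^2(\Omega)}\ge c\,(hD^{N-1})^{-1/(N-1-q)}.$$

*Proof.* **Step 1: a differential equation.** Fix an $h$-tuple from $\mathcal F$, and set
$$r=\big\lceil(C_0hD^q)^{1/(N-1-q)}\big\rceil,\qquad Q=2rD,\qquad C_0=2^{N+2}3^qN!.$$
A derivative of $F=P/S$ of order $a$ has the form $P_a/S^{a+1}$ with $\deg P_a\le(a+1)D$. Hence, for smooth $\varphi$ and $|\alpha|\le r$, the chain rule gives
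$$\partial_u^\alpha\varphi(F)=S^{-2r}\sum_{j=0}^r\varphi^{(j)}(F)\,R^F_{\alpha,j}(u,z),\qquad\deg R^F_{\alpha,j}\le Q,$$
where the polynomials $R^F_{\alpha,j}$ do not depend on $\varphi$.

We seek $p_\alpha\in\mathcal P_Q$ such that $\sum_\alpha p_\alpha(u)R^F_{\alpha,j}(u,z)\equiv0$ for every $j$ and every $F$ in the tuple. This is a homogeneous linear system with at least $(r^N/N!)\dim\mathcal P_Q$ unknowns. The number of equations is at most
$$h(r+1)(Q+1)^q\dim\mathcal P_{2Q}\le2^{N+1}3^q\,h\,r^{q+1}D^q\dim\mathcal P_Q,$$
which is smaller by the choice of $r$. Thus there is a nonzero operator $\mathcal D=\sum_{|\alpha|\le r}p_\alpha\partial^\alpha$ that annihilates $\varphi(F(\cdot,z))$ wherever $S\neq0$, for all smooth $\varphi$, all $z$, and all $F$ in the tuple.

**Step 2: a small subspace.** Let $\chi=\prod_{j=1}^N\big((u_j-\tfrac12)(1-u_j)\big)^r$. For a polynomial $\psi$, put
$$\mathcal E\psi=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha(p_\alpha\chi\psi).$$
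Since $\chi$ vanishes to order $r$ on $\partial\Omega$, integration by parts gives
$$\int_\Omega\varphi(F)\,\mathcal E\psi=\int_\Omega\chi\psi\,\mathcal D\varphi(F)=0.$$
By uniform approximation, the left side also vanishes for continuous $\varphi$.

Let $Q'=Q+2rN$ and $t\ge Q'+r$. Then $\mathcal E$ maps $\mathcal P_{t-Q'}$ into $\mathcal P_t$. Let $V$ be the orthogonal complement of this image in $\mathcal P_t$. We have $\Pi_tH\in V$ for every admissible $H$ built from the tuple.

To bound $\dim V$, note that $\mathcal E$ is a nonzero differential operator with polynomial coefficients, of some order $r'\le r$. Choose a point $u^0$ where a coefficient of order $r'$ is nonzero. Let $\mathcal E_0$ be the part of order $r'$, with its coefficients frozen at $u^0$. It maps homogeneous polynomials in $u-u^0$ of degree $j+r'$ onto those of degree $j$. Indeed, for the inner product $\langle f,g\rangle=f(\partial)g$ on forms of equal degree, its adjoint is multiplication by a nonzero polynomial, which is injective.

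Consequently, every monomial in $u-u^0$ of degree at most $t-Q'-r$ is the lowest-degree part of $\mathcal E\psi$ for some $\psi\in\mathcal P_{t-Q'}$. These images are linearly independent, so
$$\dim V\le\dim\mathcal P_t-\dim\mathcal P_{t-Q'-r}\le CrD\,t^{N-1}.\tag{5}$$

**Step 3: a random target.** Divide $\Omega$ into $m^N$ congruent cubes, and let $g_a(u)$ be the distance from $u$ to the complement of cube $a$. By scaling, $\|g_a\|_{L^2}=c_0m^{-1-N/2}$ for a constant $c_0>0$. For any signs $s_a$, the function $G_s=\sum_as_ag_a$ belongs to $\mathcal G$.

Take $t=C_1m$, with $C_1$ an integer so large that $\|G_s-\Pi_tG_s\|\le c_0/(4m)$. Then take $m=C_2rD$, with $C_2$ an integer so large that $t\ge Q'+r$ and (5) gives $\dim V\le m^N/4$.

Choose the signs independently and uniformly, and put $Z=\sum_as_ag_a/\|g_a\|$, so that $\|Z\|^2=m^N$. Let $P_V$ be the projection onto $V$, and let $Y$ be an independent standard Gaussian vector in $V$. The inequality $\cosh x\le e^{x^2/2}$ and Bessel's inequality give
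$$\mathbb E\,e^{\|P_VZ\|^2/4}=\mathbb E\,e^{\langle Y,Z\rangle/\sqrt2}\le\mathbb E\,e^{\|Y\|^2/4}=2^{\dim V/2}.$$
By Markov's inequality,
$$\Pr\big[\|P_VZ\|^2\ge\tfrac34m^N\big]\le2^{m^N/8}e^{-3m^N/16}\le e^{-m^N/10}.$$
There are at most $e^{hD}$ tuples, and $m^N\ge r^N>10hD$. So one choice of signs gives $\operatorname{dist}(G_s,V)\ge c_0/(2m)$ for all tuples simultaneously. For every admissible $H$,
$$\|G_s-H\|\ge\|\Pi_tG_s-\Pi_tH\|\ge\frac{c_0}{2m}-\frac{c_0}{4m}.$$
Since $m\le C(hD^{N-1})^{1/(N-1-q)}$, the lemma follows. ∎

### B.2 Proof of Theorem 1

We may assume that $W$ exceeds a constant, by decreasing $c$. We may also assume $h\le W$, since a model has at most $d$ blocks. Put $X=W^{20}$.

The functions $f^-(\zeta)=\log(1+e^{-\zeta})-\log2$ and $f^+(\zeta)=\zeta+f^-(\zeta)$ are holomorphic on $\operatorname{Re}\zeta>0$. They vanish at $0$ and have bounded derivatives on $|\arg\zeta|\le\pi/4$, so Lemma 1 applies to constant multiples of them. Since
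$$\mathrm{softplus}(x)=\log2+f_+^+(x)+f_+^-(-x),$$
there is a fixed rational function $\tilde s$ of degree $O(\log^2W)$ within $C/X$ of softplus on $[-X,X]$.

In each block, $|w|\le W^3$ and $\sum_l|\kappa_l|\le W^7$. Thus $K(0)=0$ and $|K'|\le W^7$ on the right half-plane. Lemma 1 gives $\tilde K\in W^7\mathcal R$ within $3W^7/X$ of $K_+$. Round $w$ to a multiple $\tilde w$ of $1/X$, and define $\tilde T_k$ and $\tilde F$ by (2) using $\tilde s$, $\tilde w$, and $\tilde K$.

For $u\in\Omega$ and $|b|\le W$, all arguments of $\tilde s$ and $\tilde K$ lie in $[-X,X]$, and $|\tilde T_k-T_k|\le C/X$. As $K_+$ is $W^7$-Lipschitz, we get $|\tilde F-F|\le CW^7/X$. Replacing $F$ by $\tilde F$ in every block turns $\tilde G$ into a function $H$ with
$$\|H-\tilde G\|_\infty\le C\sum_i|\nu_i\mu_i|\,W^7/X\le W^{-2}.\tag{6}$$

Degrees multiply under composition, so $\tilde F$ is rational in $(u,b)$ of degree $O(\log^4W)$. Its denominator does not vanish on $\Omega\times[-W,W]$. At most $\exp(C\log^3W)$ functions $\tilde F$ can arise. Apply Lemma 2 to this set with $q=1$ and $D=\lceil C\log^4W\rceil$. It gives a $G\in\mathcal G$ with
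$$\|G-H\|_{L^2}\ge c\big(h(\log W)^{4(N-1)}\big)^{-1/(N-2)}\ge\frac c{W\log^8W}$$
for every such $H$. For large $W$, the error in (6) is at most half of the last expression. Substituting $N=L-1$ proves the theorem. ∎

### B.3 Proof of Theorem 4

We again take $W$ large and use the same $X$ and $\tilde s$, but we treat $w$ as a variable instead of rounding it.

For part 1, approximate each $(1-e^{-\lambda_lT})/\lambda_l$ by a member of $\mathcal R$. Up to its factor $\mu_i$, every channel of every block is then within $CW^6/X$ of one rational function $\tilde F(u,z)$, evaluated at its own $z=(w,b,\kappa,\kappa')\in\mathbb R^{2n+2}$. Since $n\le L$, the degree is $O(\log^4W)$, and at most $\exp(C\log^3W)$ such functions arise.

For part 2, let $f(\zeta)=\int_0^1(e^{-s\zeta}-1)\,ds$, which satisfies the assumptions of Lemma 1. The function $T\mapsto T(1+f_+(\lambda T))$ is $1$-Lipschitz and equals $(1-e^{-\lambda T})/\lambda$ for $T\ge0$. Replace $f_+$ by its approximant. Since $\lambda_l\le W$ and $|\tilde T_k|\le CW^3$, every channel is, up to its factor $\mu_i$, within $CW^9/X$ of one fixed rational function of degree $O(\log^4W)$. This time $z=(w,b,\kappa,\lambda)\in\mathbb R^{2n+2}$.

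In both cases $\|H-\tilde G\|_\infty\le W^{-2}$. Apply Lemma 2 with $h=1$ and $q=2n+2$. Its condition $N\ge q+2$ is exactly $L\ge2n+5$. ∎

### B.4 Proof of the lower bound in Theorem 2

We use the following form of Maiorov's theorem. After rescaling, it is [11, Theorem 1.1] with $\ell=r=1$, $p=\infty$, and $q=2$ in the notation there.

**Lemma 3 ([10, 11]).** *Let $N\ge2$ and fix a ball $\mathbb B\subset\mathbb R^N$. For every $k\ge1$, there is a $1$-Lipschitz $g:\mathbb B\to[-1,1]$ whose $L^2(\mathbb B)$-distance from every sum of $k$ continuous ridge functions $\varphi_i(\gamma_i\cdot v)$ is at least $ck^{-1/(N-1)}$.*

Let $\mathbb B$ be the ball inscribed in $[1/4,1]^N$. Such a $g$ extends to the cube with the same bounds, and $G(u)=g(v)/2$ belongs to $\mathcal G$. Suppose that $W>W^0_h(\epsilon)$.

By (4), a model of size at most $W$ is a sum of at most $W$ ridge functions of $v$. Hence $\epsilon\ge cW^{-1/(N-1)}$, and so $\log W\ge c\log(1/\epsilon)$. This settles $L=3$.

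Now let $N\ge3$, and assume as before that $W$ is large and $h\le W$. Replace $K$ by $\tilde K$ as in Appendix B.2, keeping $\Delta$ exact, to obtain $H$ satisfying (6). After clearing denominators, $H$ is a sum of ridge functions whose directions lie on $h$ polynomial curves $\Delta\mapsto\gamma(\Delta)$ of degree at most $D=\lceil C\log^2W\rceil$.

On $\mathbb B$, the projection $\Pi_t$ maps $\varphi(\gamma\cdot v)$ to a polynomial of degree at most $t$ in $\gamma\cdot v$. To see this, normalize to the unit ball and $|\gamma|=1$. The integral of any $p\in\mathcal P_t$ over the slice $\gamma\cdot v=x$ equals $(1-x^2)^{(N-1)/2}$ times a polynomial of degree at most $t$ in $x$. So it suffices to project $\varphi$ with respect to this weight.

For $j\le t$, the expression $(\gamma(\Delta)\cdot v)^j$ is a polynomial in $\Delta$ of degree at most $tD$. It is therefore a linear combination of its values at $tD+1$ fixed nodes. Hence $\Pi_tH$ is a sum of at most $h(tD+1)$ ridge functions. With $g$ from Lemma 3 for this number,
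$$\|g-H\|\ge\|\Pi_tg-\Pi_tH\|\ge c(2htD)^{-1/(N-1)}-C/t.$$
For $t=\lceil C_1(hD)^{1/(N-2)}\rceil$ with $C_1$ large, the right side is at least $1/t$. Absorbing the error in (6) gives $\epsilon\ge c(h\log^2W)^{-1/(L-3)}$, which yields the second term of the bound. ∎

## Appendix C. Proofs of the upper bounds

In this appendix, $|\cdot|$ denotes the maximum norm on vectors.

### C.1 Two lemmas

The first lemma shows that approximate directions are enough.

**Lemma 4.** *There is a constant $\delta\in(0,1)$ with the following property. Let $\omega\ge2$ be an integer. For each $\ell\in\mathbb Z^N$ with $|\ell|\le2\omega$, let $\xi_\ell\in\mathbb R^N$ satisfy $|\xi_\ell-\ell|\le\delta$. Then every $1$-Lipschitz $g:[0,1]^N\to[-1,1]$ is uniformly within $C/\omega$ of a sum*
$$\sum_i\nu_i\,\sigma(\tau_i\,\xi_{\ell(i)}\cdot v+\theta_i),$$
*where the number of terms and all $|\nu_i|,|\tau_i|,|\theta_i|$ are at most $\omega^C$.*

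*Proof.* Extend $g$ to a $2\pi$-periodic, $C$-Lipschitz function. By Jackson's theorem, it is within $C/\omega$ of a trigonometric polynomial $f$ with frequencies $|\ell|\le\omega$. For Fourier series, define
$$\|f\|_*=\sum_\ell|\hat f_\ell|\,\big(1+\max(|\ell|-\omega,0)\big)^{N+1}.$$
Our polynomial has $\|f\|_*\le C\omega^N$.

Fix a smooth $\psi$ supported in $(-\pi,\pi)^N$ and equal to $1$ on $[0,1]^N$. For $|\eta|\le\delta$, the derivatives of $\psi(v)(1-e^{\mathrm i\eta\cdot v})$ of order at most $2N+2$ are $O(\delta)$. For small $\delta$, its Fourier coefficients $\rho_\ell$ therefore satisfy $\sum_\ell|\rho_\ell|(1+|\ell|)^{N+1}\le1/2$. Multiplication by this function thus has norm at most $1/2$ for $\|\cdot\|_*$.

On the cube, for $|\ell|\le2\omega$,
$$e^{\mathrm i\ell\cdot v}=e^{\mathrm i\xi_\ell\cdot v}+e^{\mathrm i\ell\cdot v}\psi(v)\big(1-e^{\mathrm i(\xi_\ell-\ell)\cdot v}\big).$$
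So every $f$ with $\|f\|_*<\infty$ splits on the cube into three parts:

- a combination of the $e^{\mathrm i\xi_\ell\cdot v}$ whose coefficients have absolute sum at most $\|f\|_*$;
- the modes with $|\ell|>2\omega$, bounded in total by $\omega^{-N-1}\|f\|_*$;
- a remainder $f'$ with $\|f'\|_*\le\|f\|_*/2$.

Iterate on the remainder and take real parts. Then $g$ is within $C/\omega$ of $\sum_\ell a_\ell\cos(\xi_\ell\cdot v+\phi_\ell)$, where $\sum_\ell|a_\ell|\le C\omega^N$.

Interpolate each cosine piecewise linearly on $[-C\omega,C\omega]$ with mesh $\omega^{-N-1}$. This adds an error of $O(1/\omega)$ and uses $O(\omega^{N+2})$ shifted ReLUs per cosine, with bounded coefficients. Finally, $|\sigma(\tau x)/\tau-\mathrm{ReLU}(x)|\le C/\tau$, and we take $\tau$ to be a large power of $\omega$. ∎

The second lemma places $m$ oscillating arcs on the curve of a single block.

**Lemma 5.** *For each integer $m\ge1$, there are at most $Cm^2$ rates $\lambda_l\in[1,e^{Cm}]$ with the following property. Let $y^{(0)},\dots,y^{(m-1)}:\mathbb C\to\mathbb C^N$ be entire and real on $\mathbb R$, with $|y^{(i)}(\zeta)|\le e^{2\pi m|\operatorname{Im}\zeta|}$. Then there is a kernel (3) with $|\kappa_l|\le e^{Cm}$ such that, for every $i$ and $t\in[0,1]$, some $\Delta\in[e^{-Cm},2]$ satisfies*
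$$|\gamma(\Delta)-y^{(i)}(t)|\le6e^{-m},\qquad|K(\Delta)|\le3.$$

*Proof.* We use the Bernstein–Walsh theorem [21, Chapter IV] in the following form. Let $E$ be a finite union of compact real intervals and $U\supset E$ an open subset of $\mathbb C$, not necessarily connected. There are $C$ and $\varrho>1$, depending only on $E$ and $U$, such that every bounded holomorphic $f$ on $U$ is within $C\varrho^{-k}\sup_U|f|$ on $E$ of a polynomial of degree at most $k$.

The intervals $I_j=[j,j+j/(2L)]$, $1\le j\le L$, are disjoint. Near $I_j$, define
$$f_i(T)=\sum_{1\le j'<j}y^{(i)}_{j'}\big(2L(T/j-1)\big).$$
For $\Delta_0=1+t/(2L)$, we have $f_i(\Delta_0)=0$ and $f_i((j+1)\Delta_0)-f_i(j\Delta_0)=y_j^{(i)}(t)$.

Put $x=e^{-T}$, and let $E\subset(0,1)$ be the image of $\bigcup_jI_j$. The function $f_i(-\log x)/(x(1-x))^m$ is holomorphic and bounded by $e^{Cm}$ on a fixed neighborhood of $E$. Hence it is within $e^{-m}$ on $E$ of a real polynomial $p_i$ of degree at most $Cm$. Since $|p_i|\le e^{Cm}$ on a fixed interval, the coefficients of $p_i$ have absolute sum at most $e^{C_1m}$.

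Set $K_i(T)=(x(1-x))^mp_i(x)$. Then $|K_i-f_i|\le e^{-m}$ on $\bigcup_jI_j$, and
$$|K_i(T)|\le e^{C_1m}\min(T,1/T)^m\qquad(T>0).\tag{7}$$
With $R=4Le^{C_1+1}$, define
$$K(T)=\sum_{i=0}^{m-1}K_i(R^iT).$$
This function vanishes at $0$ and is a combination of exponentials with rates $R^il$, where $0\le i<m$ and $m\le l\le Cm$. So it has the form (3) with the stated bounds.

Take $\Delta=R^{-i}\Delta_0$. At $T=j\Delta$, the $i$th summand is within $e^{-m}$ of $f_i(j\Delta_0)$. Since $j\Delta_0\in[1,2L]$, inequality (7) bounds the summand with index $i'\ne i$ by
$$\big(2Le^{C_1}R^{-|i-i'|}\big)^m\le(2e)^{-|i-i'|m}.$$
These terms total at most $2e^{-m}$. Hence $|K(j\Delta)-f_i(j\Delta_0)|\le3e^{-m}$ for $1\le j\le L$, which proves both claims. ∎

### C.2 Proof of the upper bound in Theorem 2

The map $v\mapsto\sqrt v$ is $1$-Lipschitz on $[1/4,1]$. So $G(u)=g(v)$ for a $1$-Lipschitz $g$, which we extend to $[0,1]^N$. Let $\omega=\lceil C/\epsilon\rceil$, and let $\mathcal S$ be the set of points of $[-1,1]^N$ with some coordinate equal to $1$.

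**From directions to a model.** Suppose that every point of $\mathcal S$ is within $\delta/(2\omega)$ of a direction $\gamma(\Delta)$ offered by some block. For $0<|\ell|\le2\omega$, let $t_\ell$ be an entry of $\ell$ of largest absolute value. Choose $\gamma(\Delta)$ near $\ell/t_\ell\in\mathcal S$, and put $\xi_\ell=t_\ell\gamma(\Delta)$. Put $t_0=0$ and $\xi_0=0$. Then Lemma 4 applies.

By (4), each term in Lemma 4 is computed by one channel in the appropriate block. This channel has $\mu_i=\tau_it_{\ell(i)}$, $b^{(i)}=\log(e^\Delta-1)$, and activation bias $\theta_i-\mu_iK(\Delta)$.

To set the kernel of a block, add one channel with $\mu=1$ and $\nu=0$. Let its column of $\mathbf B$ be $\kappa$ and its row of $\mathbf C$ be all ones, and set the other entries of $\mathbf B$ and $\mathbf C$ to zero. Pad the blocks to equal size with zero channels.

**Covering the directions.** Let $\beta=\lceil8\pi\omega/\delta\rceil$, and consider the Lissajous curve
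$$s\longmapsto\big(\cos(2\pi s/\beta^j)\big)_{j=0}^{N-2},\qquad0\le s\le\beta^{N-2}.$$
Given $\phi_0,\dots,\phi_{N-2}\in[0,1/2]$, take $s=\phi_0+\sum_{j=1}^{N-2}\lfloor\beta\phi_j\rfloor\beta^{j-1}$. Then $s/\beta^j$ is within $1/\beta$ of $\phi_j$ modulo $1$. The curve therefore passes within $\delta/(4\omega)$ of every point of $[-1,1]^{N-1}$. Inserting a coordinate $1$ in each of the $N$ positions gives $N$ curves that together pass equally close to every point of $\mathcal S$.

Put
$$h'=\min(h,\beta^{N-2}),\qquad m=\Big\lceil C\Big(\log\omega+\sqrt{\beta^{N-2}/h'}\Big)\Big\rceil.$$
Cover the curves by arcs $s=s_0+mt$, $t\in[0,1]$. Each arc satisfies the assumptions of Lemma 5. For $C$ large, the number of arcs is at most $N(\beta^{N-2}/m+1)\le h'm$, and $6e^{-m}\le\delta/(4\omega)$.

Assign $m$ arcs to each of $h'$ blocks, with repetitions if necessary, and apply Lemma 5. The rates depend only on $m$, so the blocks share $\mathbf A$. The resulting model has $\mathbf w=0$, $d,n\le\epsilon^{-C}$, and parameters bounded by $e^{Cm}$. Since $\beta\le C/\epsilon$ and $N-2=L-3$, this is the claimed bound. ∎

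### C.3 Proof of Theorem 3 and the domain $[0,1]^N$

For parts 1 and 2, take $n=N$, $\lambda_l=l$, and all intervals equal to $1$. In part 2, set $\mathbf B=0$ and $\mathbf w=0$, and use an extra channel to make $\mathbf M^\top\mathbf C$ all ones. In both classes, a channel can then compute
$$\mu_i\sum_{j=0}^Nu_{L-j}\sum_{l=1}^N\kappa_l'\,\frac{1-e^{-l}}l\,e^{-lj}$$
with its own freely chosen $\kappa'$. The Vandermonde matrix $(e^{-lj})_{j,l=1}^N$ is invertible. Hence each linear form $\ell\cdot u$ is available, up to an additive constant, with $|\kappa'|\le C|\ell|$. Apply Lemma 4 with $\xi_\ell=\ell$ and with $u$ in place of $v$.

For part 3, list the $J\le C\omega^N$ required directions $\ell/t_\ell$ as $y^{(1)},\dots,y^{(J)}$, and put $\Delta_i=1+i/(2LJ)$. The points $j\Delta_i$, $1\le j\le L$, are $1/(2LJ)$-separated. Let $f$ be the piecewise linear function on $[0,L+1]$ that vanishes at both ends and satisfies
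$$f(j\Delta_i)=\sum_{1\le j'<j}y^{(i)}_{j'}.$$
The periodic extension of $e^Tf(T)$ is bounded by $C$ and is $CJ$-Lipschitz. Jackson's theorem approximates it within $\delta/(4\omega)$ by a real trigonometric polynomial of degree $O(J\omega)$ with bounded coefficients.

Multiply this polynomial by $e^{-T}$ and subtract the value at $0$. The result is a kernel (3) with $\lambda_l=1-2\pi\mathrm il/(L+1)$ and polynomially bounded parameters. It satisfies $|\gamma(\Delta_i)-y^{(i)}|\le\delta/(2\omega)$ and $|K(\Delta_i)|\le C$. The first step of Appendix C.2 now produces the model with one block. ∎

Finally, consider targets on $[0,1]^N$. The lower bounds carry over by extending $G$. For the upper bounds, replace each $u_k$ by $\max(u_k,\epsilon)$ in the target. This changes $G$ by $O(\epsilon)$ and makes it $O(1/\epsilon)$-Lipschitz in $v$. Lemma 4 holds on all of $[0,1]^N$, so after rescaling the output, the same constructions work with $\omega=\lceil C\epsilon^{-2}\rceil$.
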